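\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the capacity bound for deep generative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Li and Wang proved that ReLU networks of width $W$ and depth $L$, fed with a one-dimensional source, approximate every distribution on $\bR^d$ with a finite moment of order $q>p$ at the rate $(W^2L)^{-1/d}$ in the $p$-th Wasserstein distance, with an extra logarithm when $q\le p+p/d$. We give a short, self-contained proof. The target is rounded to one explicit grid, and the rounded distribution is generated by a network given in closed form. The construction rests on the fact that a difference of two ReLUs can test a threshold and switch on a value of either sign within a single layer. The proof needs less width than the original, allows any source without atoms, and produces no logarithm.
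\end{abstract}

\section{Introduction}

A deep generative model draws a sample from a simple source distribution and passes it through a neural network. The source usually has a much lower dimension than the data, so it is not obvious how well such a model can reproduce a given target. Yang, Li and Wang \citep[Theorem 2.1]{ylw} showed that one dimension is enough. If $\nu$ is an absolutely continuous distribution on $\bR$ and $\mu$ is a distribution on $\bR^d$ with a finite moment $M_q(\mu)$ of order $q>p\ge1$, then for all $W\ge 7d+1$ and $L\ge2$,
\begin{equation}\label{original}
\inf_{\phi\in\NN(W,L)}\cW_p(\mu,\phi_\#\nu)\le C_{p,q,d}\,(M_q^q(\mu)+1)^{1/p}\,(W^2L)^{-1/d}\,\Lambda,
\end{equation}
where $\Lambda=1$ if $q>p+p/d$ and $\Lambda=(\log_2W^2L)^{1/d}$ otherwise. The difficulty lies in the factor $W^2$: a network with only $WL$ neurons has to produce on the order of $W^2L$ atoms with prescribed positions and masses. Can such a network simply be written down? And is it necessary to treat heavy tails separately?

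\subsection{Our contributions}

We prove \eqref{original} in its whole range of parameters, with $\Lambda=1$. As in \citep{ylw}, we first replace the target by a discrete distribution and then generate that distribution from quantile intervals of the source. The proofs of both steps are replaced.

For the network, \citep{ylw} represents arbitrary linear splines exactly. This takes a special basis of hat functions, a partition of the basis by the signs of the coefficients and the separation of the supports, and an auxiliary spline for each class of the partition. We work with step functions instead and arrange their jumps in a table. One hidden layer reads off the row in which the input lies, and the next applies the jumps in that row. The construction is formula \eqref{network} below, and it is verified by a telescoping sum.

For the discretisation, \citep{ylw} cuts $\bR^d$ into dyadic shells, covers each shell using a theorem on ball coverings, glues the couplings, and distributes the atoms among the shells in two different ways depending on $q$. We round each coordinate after a change of variable and apply the mean value theorem once.

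The complete proof occupies Sections \ref{sec:discrete} and \ref{sec:main}, and it quotes no result on networks, coverings or quantisation. We also derive bounds in terms of intrinsic dimension and in maximum mean discrepancy from the same network.

\subsection{Related work}

The spline representation in \citep{ylw} extends that of Daubechies, DeVore, Foucart, Hanin and Petrova \citep{ddfhp}. The proof of \eqref{original} is presented again in \citep{thesis}, and its lemma on discrete distributions is applied to generative adversarial networks in \citep{hjllwy}. Recently, \citep{hpwl} obtained the rate $L^{-1/d}$ for targets on a cube by iterating a single layer of fixed width. That result concerns a more restricted architecture and does not address growing width or unbounded targets. We know of no other proof of \eqref{original} in full.

Several constructions fit about $W^2$ values with two hidden layers of width $W$ by dividing the data into blocks \citep{huang,ysj,syz}. The closest to ours is that of Shen, Yang and Zhang \citep[Lemma 2.2]{syz}, which also gives up accuracy on small transition intervals. There the second layer is found by an induction on residuals, each stage separates the blocks by sign, and a further estimate controls the size of the output. Our formula needs no induction or separation of signs, and its boundedness is immediate. A two-level description of piecewise constant functions on a fixed grid is used for smooth activations in \citep{lwwz}. In our setting the jump positions are arbitrary, so the first layer looks up the positions as well as the values.

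The individual devices have precedents. The two-ReLU approximation of the Heaviside function is standard \citep[Lemma A.2]{pv}, and so is the use of a large constant to multiply a value by a bit (see, for example, \citep{nagler}). Our gate performs both operations in the same layer, which matters because \eqref{original} includes $L=2$. Adding networks in series by carrying the input and a running sum is taken from \citep{ddfhp}, in the form given in \citep[Proposition 4.1]{yang}.

The quantisation rate $n^{-1/d}$ for every $q>p$ is known as Pierce's lemma \citep{pierce}, \citep[Section 6.2]{gl}, and the removal of the logarithm should be credited to it. A standard proof uses random points drawn from a Pareto distribution, followed by a product over the coordinates \citep{lp}. We use the quantiles of a Pareto distribution, which is an instance of the classical method of companding \citep{bennett}.

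\subsection{Notation and definition}

We write $\bN=\{1,2,\dots\}$, $|\cdot|$ for the Euclidean norm, $\sigma(u)=\max\{u,0\}$ for the ReLU, and $H$ for the indicator function of $[0,\infty)$. Both $\sigma$ and the addition of a scalar act on vectors coordinatewise. All distributions are Borel probability measures. The image of $\nu$ under $\phi$ is $\phi_\#\nu$, the set of distributions on $\bR^d$ supported on at most $n$ points is $\cP(n)$, and $M_q(\mu)=(\int|x|^q\,d\mu)^{1/q}$.

\begin{definition}[Neural networks]
The class $\NN(W,L)$ consists of the maps $A_\ell\circ\sigma\circ A_{\ell-1}\circ\dots\circ\sigma\circ A_0:\bR\to\bR^d$, where $\ell\le L$, the $A_i$ are affine, and each of the $\ell$ hidden layers has at most $W$ coordinates, called neurons.
\end{definition}

We use two distances between distributions.
\begin{itemize}
\item The Wasserstein distance $\cW_p(\mu,\gamma)$ is the infimum of $(\bE|X-Y|^p)^{1/p}$ over all pairs with $X\sim\mu$ and $Y\sim\gamma$. Evaluating two maps at the same random point gives
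\begin{equation}\label{coupling}
\cW_p(f_\#\nu,g_\#\nu)\le\|f-g\|_{L^p(\nu)}.
\end{equation}
\item For a measurable kernel $K$ on $\bR^d$ with reproducing kernel Hilbert space $\cH_K$, the maximum mean discrepancy $\MMD(\mu,\gamma)$ is the supremum of $\int h\,d\mu-\int h\,d\gamma$ over the unit ball of $\cH_K$.
\end{itemize}
Both satisfy the triangle inequality. The distance from $\mu$ to a family of distributions, such as $\cP(n)$ or $\NN(W,L)_\#\nu=\{\phi_\#\nu:\phi\in\NN(W,L)\}$, means the infimum over that family.

\section{Approximation capacity of generative networks}

\subsection{Approximation in Wasserstein distances}

The main theorem is the following form of \eqref{original}.

\begin{theorem}\label{thm:main}
Let $1\le p<q<\infty$, $W\ge3d+3$ and $L\ge2$. Let $\nu$ be a distribution on $\bR$ without atoms, and let $\mu$ be a distribution on $\bR^d$ with $M_q(\mu)<\infty$. Then
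\[
\cW_p(\mu,\NN(W,L)_\#\nu)\le\frac{1152\,p\sqrt d}{q-p}\,(1+M_q(\mu))^{q/p}\,(W^2L)^{-1/d}.
\]
\end{theorem}

This implies \eqref{original}, since absolutely continuous distributions have no atoms, $3d+3\le7d+1$, $(1+M)^q\le2^{q-1}(1+M^q)$ for $M\ge0$, and $\Lambda\ge1$.

The exponent improves when the target is concentrated near a set of low dimension. We use the notion of dimension introduced in \citep{ylw}.

\begin{definition}[Upper dimension]
Let $\cN_\epsilon(\mu,\delta)$ be the least number of open balls of radius $\epsilon$ whose union has $\mu$-measure at least $1-\delta$. For $\theta\ge1$, put
\[
s^*_\theta(\mu)=\limsup_{\epsilon\to0}\frac{\log\cN_\epsilon(\mu,\epsilon^\theta)}{\log(1/\epsilon)}.
\]
\end{definition}

\begin{theorem}\label{thm:dim}
In the setting of Theorem \ref{thm:main}, let $s>s^*_{pq/(q-p)}(\mu)$. Whenever $W^2L$ is large enough,
\[
\cW_p(\mu,\NN(W,L)_\#\nu)\le(1+M_q^p(\mu))^{1/p}\,(W^2L)^{-1/s}.
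\]
\end{theorem}

This recovers \citep[Theorem 2.4]{ylw}. The factor $Cd^{1/s}$ that appears there is absorbed into the threshold for $W^2L$, which depends on $\mu,p,q,s$ and $d$.

\subsection{Approximation in maximum mean discrepancy}

For a bounded kernel, no moment assumption is needed.

\begin{theorem}\label{thm:mmd}
Suppose that $K(x,x)\le\kappa$ for all $x$. Let $W\ge3d+3$, $L\ge2$, and let $\nu$ be a distribution on $\bR$ without atoms. Every distribution $\mu$ on $\bR^d$ satisfies
\[
\MMD(\mu,\NN(W,L)_\#\nu)\le20\sqrt{\kappa d}\,(W^2L)^{-1/2}.
\]
\end{theorem}

The constant stated in \citep[Theorem 2.8]{ylw} is $160\sqrt d\,\kappa^{1/4}$, and ours is no larger when $\kappa\le8^4$. The power $\kappa^{1/2}$ is the one consistent with scaling, since replacing $K$ by $cK$ multiplies $\MMD$ by $\sqrt c$.

\section{Proofs of main theorems}

Throughout this section $W\ge3d+3$, $L\ge2$, the source $\nu$ has no atoms, and
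\[
n=\left\lceil\frac{W^2L}{384\,d}\right\rceil.
\]

\subsection{Approximation of discrete distributions}\label{sec:discrete}

For $\lambda>0$, a scalar $u$, and a scalar or vector $a$, define the gate
\[
G_\lambda(u,a)=\sigma(\lambda u+a)-\sigma(\lambda u).
\]
It uses two neurons if $a\in\bR$ and $d+1$ neurons if $a\in\bR^d$. It satisfies
\begin{equation}\label{gate}
|G_\lambda(u,a)|\le|a|,\qquad\text{and}\qquad G_\lambda(u,a)=H(u)\,a\quad\text{if }\lambda|u|\ge|a|.
\end{equation}
The inequality holds because $\sigma$ is $1$-Lipschitz. The identity holds because, when $\lambda|u|\ge|a|$, the arguments of $\sigma$ are all non-negative if $u\ge0$ and all non-positive if $u<0$. Since $u$ and $a$ enter these arguments linearly, both can be supplied by the previous layer.

\begin{lemma}\label{lem:step}
Let $f(z)=x_0+\sum_{i=1}^NH(z-t_i)\,v_i$, where $0\le N\le n$, $t_1<\dots<t_N$ and $x_0,v_i\in\bR^d$. There is a uniformly bounded sequence $(\phi_\lambda)_{\lambda\in\bN}$ in $\NN(W,L)$ such that, for each $z$ outside a finite set, $\phi_\lambda(z)=f(z)$ for all sufficiently large $\lambda$.
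\end{lemma}

\begin{proof}
Put $S=\lfloor W/(d+1)\rfloor-2\ge1$, $R=\lceil d/2\rceil S$ and $\ell=\lfloor L/2\rfloor$. Since $W<(d+1)(S+3)\le8dS$, the integer $RS\ell$ is at least $\frac d2\bigl(\frac W{8d}\bigr)^2\frac L3$, and hence at least $n$. After adding jumps of size zero, we may therefore write $f=x_0+g_1+\dots+g_\ell$, where each $g_i$ is a sum of $RS$ of the terms $H(z-t)\,v$.

\emph{Two layers.} Let $g$ be one of the $g_i$. List its jump points in $R$ rows of length $S$,
\[
t_{11}<\dots<t_{1S}<t_{21}<\dots<t_{RS}.
\]
The points $t_{11},t_{21},\dots,t_{R1}$ cut $\bR$ into intervals $I_0,\dots,I_R$, where $I_j$ begins at $t_{j1}$ for $j\ge1$. Let $a_{j1}=g(t_{j1})$, and for $k\ge2$ let $a_{jk}$ be the jump of $g$ at $t_{jk}$. Set $t_{0k}=0$ and $a_{0k}=0$. Then
\begin{equation}\label{row}
g(z)=\sum_{k=1}^SH(z-t_{jk})\,a_{jk}\qquad\text{for }z\in I_j,\quad 0\le j\le R.
\end{equation}
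Define
\begin{equation}\label{network}
\begin{aligned}
\bigl(\tau_k(z),\alpha_k(z)\bigr)&=\sum_{j=1}^RG_\lambda(z-t_{j1},1)\,\bigl(t_{jk}-t_{j-1,k},\ a_{jk}-a_{j-1,k}\bigr),\qquad 1\le k\le S,\\
\psi_\lambda(z)&=\sum_{k=1}^SG_\lambda\bigl(z-\tau_k(z),\alpha_k(z)\bigr).
\end{aligned}
\end{equation}
By \eqref{gate}, $|\psi_\lambda(z)|\le\sum_{j,k}|a_{jk}-a_{j-1,k}|$ for all $z$ and $\lambda$. Now fix $z\in I_j$ that is not one of the jump points, and let $\lambda$ be large. In the first line of \eqref{network}, the first $j$ gates equal $1$ and the others equal $0$, so the sum telescopes to $(t_{jk},a_{jk})$. By \eqref{gate} and \eqref{row}, the second line then gives $\psi_\lambda(z)=g(z)$.

The same $R$ gates serve every $k$ in the first line, so they form a layer of $2R\le(d+1)S$ neurons. The second line uses $(d+1)S$ neurons, whose arguments are affine in that layer and $z$.

\emph{Summation.} Let $\psi_{i,\lambda}$ be the function \eqref{network} for $g_i$, and let $y_i=x_0+\psi_{1,\lambda}+\dots+\psi_{i,\lambda}$, with $y_0=x_0$. Place the two layers of $\psi_{i,\lambda}$ in hidden layers $2i-1$ and $2i$, and add to each the $2d+2$ neurons $\sigma(\pm z)$ and $\sigma(\pm y_{i-1})$. Since $u=\sigma(u)-\sigma(-u)$, both $z$ and $y_{i-1}$ are affine in either layer, and $y_i$ is affine in layer $2i$. Thus $\phi_\lambda=y_\ell$ is a network of depth $2\ell\le L$ and width at most $(d+1)(S+2)\le W$, and it has the required properties.
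\end{proof}

\begin{lemma}\label{lem:discrete}
For $1\le p<\infty$, every $\gamma\in\cP(n+1)$ satisfies $\cW_p(\gamma,\NN(W,L)_\#\nu)=0$. Consequently, for every distribution $\mu$ on $\bR^d$,
\begin{equation}\label{reduction}
\cW_p(\mu,\NN(W,L)_\#\nu)\le\cW_p(\mu,\cP(n+1)).
\end{equation}
\end{lemma}

\begin{proof}
Write $\gamma=\sum_{i=0}^Nw_i\delta_{x_i}$ with $N\le n$ and all $w_i>0$. The distribution function of $\nu$ is continuous, so there are $t_1<\dots<t_N$ with $\nu((-\infty,t_i))=w_0+\dots+w_{i-1}$. The step function
\[
f(z)=x_0+\sum_{i=1}^NH(z-t_i)\,(x_i-x_{i-1})
\]
then satisfies $f_\#\nu=\gamma$. Take $\phi_\lambda$ from Lemma \ref{lem:step}. Finite sets are $\nu$-null, so $\|f-\phi_\lambda\|_{L^p(\nu)}\to0$ by bounded convergence. The first claim follows from \eqref{coupling}, and the second from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

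Let $b=p/(q-p)$, and let $m\ge1$ be the largest integer with $(2m-1)^d\le n$. Then $n^{1/d}<2m+1\le3m$.

Given $t\in\bR$, write $1+|t|=u^{-b}$ with $u\in(0,1]$, round $u$ up to $\hat u=\lceil mu\rceil/m$, and set
\[
Q(t)=\sgn(t)\,(\hat u^{-b}-1).
\]
The function $Q$ takes at most $2m-1$ values, because $\hat u\in\{1/m,\dots,1\}$ and $\hat u=1$ gives $Q(t)=0$. By the mean value theorem and the identity $(b+1)/b=q/p$,
\[
|t-Q(t)|=u^{-b}-\hat u^{-b}\le\frac bm\,u^{-b-1}=\frac bm\,(1+|t|)^{q/p}.
\]
Now let $Q$ act on $\bR^d$ coordinatewise. Then $Q_\#\mu\in\cP(n)$ and $|x-Q(x)|\le\frac{b\sqrt d}{m}(1+|x|)^{q/p}$. By \eqref{reduction}, \eqref{coupling} and Minkowski's inequality,
\[
\cW_p(\mu,\NN(W,L)_\#\nu)\le\frac{b\sqrt d}{m}\left(\int(1+|x|)^q\,d\mu(x)\right)^{1/p}\le3b\sqrt d\,(1+M_q(\mu))^{q/p}\,n^{-1/d}.
\]
Finally, $384d\le384^d$ gives $n^{-1/d}\le384\,(W^2L)^{-1/d}$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}

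Only the rounding map changes, and we use the one from \citep[Theorem 3.6]{ylw}. Put $\theta=pq/(q-p)$, choose $t$ with $s^*_\theta(\mu)<t<s$, and let $\epsilon=n^{-1/t}$. For large $n$ there are at most $\epsilon^{-t}=n$ balls of radius $\epsilon$ whose union $U$ satisfies $\mu(U^c)\le\epsilon^\theta$. Let $Q$ send each point of $U$ to the centre of the first ball containing it, and all other points to $0$. Then $Q_\#\mu\in\cP(n+1)$, and H\"older's inequality gives
\[
\int|x-Q(x)|^p\,d\mu(x)\le\epsilon^p+M_q^p(\mu)\,\mu(U^c)^{1-p/q}\le(1+M_q^p(\mu))\,\epsilon^p.
\]
Since $t<s$, we have $\epsilon\le(384d)^{1/t}(W^2L)^{-1/t}\le(W^2L)^{-1/s}$ once $W^2L$ is large. The theorem follows from \eqref{coupling} and \eqref{reduction}. \qed

\subsection{Proof of Theorem \ref{thm:mmd}}

We use the usual variance computation for empirical distributions. The reproducing property gives $|h(x)|\le\sqrt\kappa\,\|h\|$ for $h\in\cH_K$. Hence the functional $h\mapsto\int h\,d\mu$ is represented by some $e\in\cH_K$. If $X_1,\dots,X_n$ are independent with law $\mu$ and $\hat\mu=\frac1n\sum_i\delta_{X_i}$, expanding the square gives
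\[
\bE\,\MMD^2(\mu,\hat\mu)=\bE\,\Bigl\|e-\frac1n\sum_{i=1}^nK(\cdot,X_i)\Bigr\|^2=\frac{\bE K(X_1,X_1)-\|e\|^2}{n}\le\frac\kappa n.
\]
So some $\gamma\in\cP(n)$ has $\MMD(\mu,\gamma)\le\sqrt{\kappa/n}\le20\sqrt{\kappa d}\,(W^2L)^{-1/2}$. For this $\gamma$, take $f$ and $\phi_\lambda$ as in the proof of Lemma \ref{lem:discrete}. Then
\[
\MMD(\gamma,(\phi_\lambda)_\#\nu)\le2\sqrt\kappa\;\nu(\phi_\lambda\ne f)\to0,
\]
and the triangle inequality completes the proof. \qed

\section{Conclusion}

The bound of Yang, Li and Wang follows from two explicit maps: a coordinatewise rounding of the target, and the two-layer network \eqref{network} repeated along the depth. The factor $W^2$ has a direct explanation in this construction. The weight matrix between the two layers stores the table of jump positions and sizes, as differences of consecutive rows.

The construction does not give the exact representation of splines in \citep[Lemma 3.1]{ylw}, which is not needed for approximating distributions. As in \citep{ylw}, the weights are not controlled, since they grow with $\lambda$.

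\end{document}
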